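\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Stage}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\title{Accelerated linearized ADMM with $\Ord(1/k^2)$ rates\\ without strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated linearized variants of the alternating direction method of multipliers (ADMM) solve two-block composite problems at the rate $\Ord(1/k^2)$ when one block is strongly convex. He, Huang and Fang asked whether convexity alone is enough. In this paper, we construct two restarted accelerated linearized ADMMs that dispense with strong convexity. The first computes a penalty matrix by rounding a level set of a regularized dual function. On every convex problem with a saddle point, its Lagrangian and objective residuals are eventually at most $CLD^2/k^2$, and its feasibility violation is $\Ord(1/k^3)$. Here $C$ is an absolute constant, $L$ is the smoothness constant, and $D\geq1$ bounds the initial distance to a solution. The second method uses scalar penalties only. Its three residuals are $o(1/k^2)$ for almost every right-hand side when the objective is merely convex, and for every right-hand side when one block is strongly convex with an unknown modulus.
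\end{abstract}

\section{Introduction}
\subsection{Problem formulation and motivation}

This paper concerns the separable convex problem
\begin{equation}\label{P}
\min_{x\in\R^m,\,y\in\R^n}\ f(x)+g(y)\qquad s.t.\ Ax+By=b,
\end{equation}
with $b\in\R^p$, $f=f_1+f_2$ and $g=g_1+g_2$. The terms $f_1,g_1$ may be nonsmooth and are handled in subproblems. The terms $f_2,g_2$ are smooth and are linearized.

The standard splitting method for \eqref{P} is ADMM \cite{GM}. For convex $f$ and $g$, Ouyang et al.\ \cite{OCLP} used Nesterov's technique to accelerate the contribution of the smooth terms, and Li and Lin \cite{LL} obtained a non-ergodic rate. In both works the overall rate is $\Ord(1/k)$. Faster rates have required more structure. Tian and Yuan \cite{TY} assumed that one block is smooth. Xu \cite{Xu17}, Tran-Dinh and Zhu \cite{TZ}, Sabach and Teboulle \cite{ST}, Luo and Zhang \cite{LZ}, and Tang and Toh \cite{TT} reached $\Ord(1/k^2)$ under strong convexity of at least one block. Error bounds were exploited in \cite{XLLY,WYLN}.

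Our starting point is the work of He, Huang and Fang \cite{HHF}. Their main theorems give non-ergodic $\Ord(1/k^2)$ rates for the Lagrangian residual, the feasibility violation and the objective residual of \eqref{P}, provided that $g_1$ is strongly convex with a known modulus. For one differentiable block, with the augmented term treated implicitly, He et al.\ \cite{HHXF} recently obtained $o(1/k^2)$ rates.

It is posed as an open question in \cite[Section 1.1]{HHF} whether a method of ADMM type can reach $\Ord(1/k^2)$ when $f$ and $g$ are only convex. The $\Omega(1/k)$ lower bounds of \cite{LL,OX} exclude a uniform, dimension-free estimate of this kind for the usual oracles. However, their instances grow with $k$, so they do not determine the rate on a given problem. We show that the answer is positive for every problem if the penalty may be a matrix, and for almost every $b$ if it must be a scalar.

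\subsection{Notations and assumption}

Write $z=(x,y)$, $F(z)=f(x)+g(y)$, $F_i(z)=f_i(x)+g_i(y)$, $M=[A\ B]$ and
\[r(z)=Mz-b,\qquad \Lag(z,\lambda)=F(z)+\ip{\lambda}{r(z)}.\]
Let $\Omega$ be the set of saddle points of $\Lag$. We put $\|v\|_Q^2=\ip{v}{Qv}$, and $a\lesssim a'$ means $a\leq Ca'$ for an absolute constant $C$.

\begin{assumption}\label{ass}
The functions $f_1,g_1$ are proper, lower semicontinuous and convex. The functions $f_2,g_2$ are convex with $L$-Lipschitz gradients, where $L>0$. The set $\Omega$ is nonempty.
\end{assumption}

This is the assumption of \cite{HHF} with strong convexity deleted. For $(z^*,\lambda^*)\in\Omega$, put $F^*=F(z^*)$ and denote the Lagrangian residual by $\ell(z)=\Lag(z,\lambda^*)-F^*$. The function $\ell$ is convex and nonnegative, and
\begin{equation}\label{basic}
\ell(x,y)=\ell(x,y^*)+\ell(x^*,y),\qquad |F(z)-F^*|\leq \ell(z)+\|\lambda^*\|\|r(z)\|.
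\end{equation}
Let $\mathcal A$ be the affine hull of $M(\dom F)$, let $V$ be the subspace parallel to it, and let $d=\dim V$. Feasibility forces $b\in\mathcal A$, and then $r(z)\in V$ for all $z\in\dom F$. ``Almost every $b$'' refers to Lebesgue measure on $\mathcal A$.

An \emph{iteration} evaluates $\nabla f_2$ and $\nabla g_2$ once and solves one subproblem for each of $f_1$ and $g_1$. Our methods work in rounds, each of which reports a point. We denote by $z^{[k]}$ the most recently reported point after $k$ iterations in total. All iterations are counted, including those spent on choosing parameters.

\subsection{Main contributions}

$\bullet$ We remove strong convexity from the $\Ord(1/k^2)$ result of \cite{HHF}. Under Assumption \ref{ass}, an accelerated linearized ADMM with a computed penalty matrix satisfies
\[\ell(z^{[k]})+|F(z^{[k]})-F^*|\lesssim \frac{LD^2}{k^2},\qquad \|r(z^{[k]})\|\lesssim\frac{LD}{k^3}\qquad(k\geq k_0),\]
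where $D=\max\{1,\|z_0-z^*\|\}$ (Theorem \ref{thA} and Corollary \ref{corA}). The constraints affect only $k_0$, and nothing depends on $m$ or $n$.

$\bullet$ We give a second method with scalar penalties, whose subproblems are those of \cite[Algorithm 6]{HHF}. Its three residuals are $o(1/k^2)$ for almost every $b$. If $g$ is strongly convex, the same method has this rate for every $b$ and does not need the modulus (Theorem \ref{thB}).

$\bullet$ The second method reduces to a fully linearized augmented Lagrangian method (ALM), which has the rate $o(1/k^2)$ for almost every $b$ using proximal steps only.

The rates concern the reported points and are not claimed for the inner iterates. Like the iterates of Nesterov's second scheme in \cite{HHF}, the reported points are convex combinations of subproblem solutions.

\subsection{Outlines}

Section 2 treats matrix penalties and Section 3 treats scalar penalties. Section 4 compares the results with earlier ones, and Section 5 concludes. Two geometric lemmas are proved in the Appendix.

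\section{Accelerated Linearized ADMM with a Matrix Penalty}
\subsection{Formulation of algorithm}

The building block is Algorithm \ref{stage}, which performs $T$ iterations for the shifted constraint $r(z)=c$. It is \cite[Algorithm 6]{HHF}, based on Nesterov's second scheme \cite{Tseng}, with the parameters tied to the horizon as in \cite{OCLP}. It uses a penalty $\Sigma\succ0$ and a matrix $Q\succeq B^T\Sigma B$. In Algorithm \ref{matrix} we take $Q=B^T\Sigma B$. Put
\[t_k=\frac{k+1}{2},\qquad S_k=\frac{k(k+1)}2,\qquad \|z\|_P^2=2L\|z\|^2+2\|y\|_Q^2 .\]

\begin{algorithm}[ht]
\caption{ADMM stage $\Stage(z_0,\lambda_0,c,\Sigma,T)$}\label{stage}
{\bf Initialize:} $w_0=(u_0,v_0)=z_0\in\dom F$ and $\Gamma=\Sigma/S_T$.\\
\For{$k=1,\dots,T$}{
$\bar z_k=(\bar x_k,\bar y_k)=\frac1{t_k}w_{k-1}+\frac{t_k-1}{t_k}z_{k-1}$.\\
$u_k=\argmin_u f_1(u)+\ip{\nabla f_2(\bar x_k)+A^T\lambda_{k-1}}{u}+\frac k2\|r(u,v_{k-1})-c\|_\Gamma^2+\frac Lk\|u-u_{k-1}\|^2$.\\
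$\bar\lambda_k=\lambda_{k-1}+k\Gamma(r(u_k,v_{k-1})-c)$.\\
$v_k=\argmin_v g_1(v)+\ip{\nabla g_2(\bar y_k)+B^T\bar\lambda_k}{v}+\frac1k\|v-v_{k-1}\|_Q^2+\frac Lk\|v-v_{k-1}\|^2$.\\
$w_k=(u_k,v_k)$ and $z_k=\frac1{t_k}w_k+\frac{t_k-1}{t_k}z_{k-1}$.\\
$\lambda_k=\lambda_{k-1}+k\Gamma(r(w_k)-c)$.}
{\bf Output:} the point $z_T$ and the multiplier $\hat\lambda=S_T^{-1}\sum_{k=1}^Tk\bar\lambda_k$.
\end{algorithm}

A stage controls $r(z_T)$ only in the norm $\|\cdot\|_\Sigma$, which may be weak. Algorithm \ref{restore} repairs this by a form of iterative refinement. It aims at a magnified residual of the opposite sign and gives the result a small weight. For a horizon $N$ we always write
\[J=\lceil N^{1/4}\rceil,\qquad T_i=\lceil N/i^2\rceil .\]
Since $\sum_{i\leq J}T_i\leq3N$, Algorithm \ref{restore} takes at most $4N$ iterations.

\begin{algorithm}[ht]
\caption{ADMM with feasibility restoration $\mathcal R(z_0,\lambda_0,\Sigma,N)$}\label{restore}
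Let $z^{(0)}$ be the point produced by $\Stage(z_0,\lambda_0,0,\Sigma,N)$.\\
\For{$i=1,\dots,J$}{
$q_i=i^22^i$ and $c_i=-q_i\,r(z^{(i-1)})$.\\
Let $\zeta_i$ be the point produced by $\Stage(z_0,\lambda_0,c_i,\Sigma,T_i)$.\\
$z^{(i)}=(q_iz^{(i-1)}+\zeta_i)/(q_i+1)$.}
{\bf Output:} $z^{(J)}$.
\end{algorithm}

We now choose $\Sigma$. It should be large in directions where the multiplier is poorly determined, and small in directions where $By$ is poorly determined. Lemma \ref{geom} will show that these two demands are compatible. Fix $z_0\in\dom F$, an integer $N\geq1$ and $R\geq1$, and set
\[\mu=\frac{L}{N^{3/2}},\qquad h=\frac\mu p,\qquad \omega=\frac L{RN},\qquad \eta=\frac{L}{R^2N^2},\qquad \beta=\frac{N^{5/4}}{\sqrt L}.\]
Consider the relaxed problem
\begin{equation}\label{relax}
\min_{z,\ s\in\R^p}\ F(z)+\frac L2\|s\|^2\qquad s.t.\ r(z)-\omega s=0 .
\end{equation}
It has the form \eqref{P}, with first block $(x,s)$ and with $\frac L2\|s\|^2$ included in $f_1$. Define
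\[\Phi(z,s,\lambda)=F(z)+\frac L2\|s\|^2+\ip{\lambda}{r(z)-\omega s}+\frac\mu2\|z-z_0\|^2,\qquad \psi(\lambda)=\min_{z,s}\Phi(z,s,\lambda).\]
The minimum is attained at a unique pair $(z(\lambda),s(\lambda))$, where $s(\lambda)=\lambda/(RN)$ and $z(\cdot)$ is $\|M\|/\mu$-Lipschitz. The function $\psi$ is $\eta$-strongly concave, and
\[\nabla\psi(\lambda)=r(z(\lambda))-\omega s(\lambda)=r(z(\lambda))-\eta\lambda .\]

Algorithm \ref{matrix} rounds a level set of $\psi$ by shallow cuts, following the construction of weak L\"owner--John ellipsoids in \cite{GLS}. It then runs ADMM in the resulting metric. Here $e_1,\dots,e_p$ is the standard basis. The computation of the points $\tilde z_i$ is described in the proof of Lemma \ref{cal}.

\begin{algorithm}[ht]
\caption{Accelerated linearized ADMM with a matrix penalty}\label{matrix}
{\bf Initialize:} $\pi_0=0$ and $W=RN\,I$. Throughout, $E=\{\pi_0+W\xi:\|\xi\|\leq1\}$.\\
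{\bf Step 1.} Put $\pi_{\pm i}=\pi_0\pm We_i/(4p)$ for $1\leq i\leq p$. For $-p\leq i\leq p$, compute $\tilde z_i\in\dom F$ with $\|\tilde z_i-z(\pi_i)\|\leq h/(h+2\|W\|\|M\|)$, and put $\gamma_i=r(\tilde z_i)-\eta\pi_i$.\\
{\bf Step 2.} If $\|W^T\gamma_i\|>8\mu$ for some $i$, update $(\pi_0,W)$ by Lemma \ref{cut} with $\gamma=\gamma_i$ and return to Step 1.\\
{\bf Step 3.} Put $\Sigma=\beta^2WW^T$ and apply $\mathcal R((\tilde z_0,0),\pi_0,\Sigma,N)$ to problem \eqref{relax}.\\
{\bf Output:} the $z$-component of the result.
\end{algorithm}

\subsection{A single-step analysis}

The two lemmas of this subsection use only that $\ell$ is nonnegative and differs from $\Lag(\cdot,\lambda^*)$ by a constant. This will allow us to apply them to \eqref{relax}. Put $\Lag_c(z,\lambda)=F(z)+\ip{\lambda}{r(z)-c}$. For $z\in\dom F$ and $\lambda\in\R^p$, define the energy sequence
\[\mathcal E_k=S_k\Lag_c(z_k,\lambda)+\frac12\|w_k-z\|_P^2+\frac12\|\lambda_k-\lambda\|_{\Gamma^{-1}}^2 .\]
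The next estimate follows the pattern of \cite[Lemma 2]{HHF}, but the comparison point $z$ need not be feasible.

\begin{lemma}\label{one}
Algorithm \ref{stage} satisfies
\begin{equation}\label{energy}
\mathcal E_k-\mathcal E_{k-1}\leq k\Lag_c(z,\bar\lambda_k).
\end{equation}
Consequently, for every $z\in\dom F$,
\begin{equation}\label{key}
\ell(z_T)+\frac14\|r(z_T)-c\|_\Sigma^2\leq \ell(z)+\ip{\hat\lambda-\lambda^*}{r(z)-c}+\|\lambda_0-\lambda^*\|_{\Sigma^{-1}}^2+\frac{\|z-z_0\|_P^2}{T^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=w_k-w_{k-1}$. We have $z_k-\bar z_k=\Delta/t_k$, $S_k/t_k=k$ and $S_k/t_k^2\leq2$. The descent inequality for $F_2$ at $\bar z_k$ and the convexity of $F_1,F_2$ give
\[S_kF(z_k)-S_{k-1}F(z_{k-1})\leq k\big(F_1(w_k)+F_2(z)+\ip{\nabla F_2(\bar z_k)}{w_k-z}\big)+L\|\Delta\|^2 .\]
The optimality conditions read $-\nabla F_2(\bar z_k)-M^T\bar\lambda_k-\frac1kP\Delta\in\partial F_1(w_k)$. Hence
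\[k\big(F_1(w_k)-F_1(z)+\ip{\nabla F_2(\bar z_k)+M^T\bar\lambda_k}{w_k-z}\big)\leq\tfrac12\big(\|w_{k-1}-z\|_P^2-\|w_k-z\|_P^2-\|\Delta\|_P^2\big).\]
The multiplier update yields
\[k\ip{\lambda-\bar\lambda_k}{r(w_k)-c}\leq\tfrac12\big(\|\lambda_{k-1}-\lambda\|_{\Gamma^{-1}}^2-\|\lambda_k-\lambda\|_{\Gamma^{-1}}^2+\|\lambda_k-\bar\lambda_k\|_{\Gamma^{-1}}^2\big),\]
where $\frac12\|\lambda_k-\bar\lambda_k\|_{\Gamma^{-1}}^2=\frac{k^2}{2S_T}\|B(v_k-v_{k-1})\|_\Sigma^2\leq\|v_k-v_{k-1}\|_Q^2$. Adding the three inequalities and using $S_kz_k-S_{k-1}z_{k-1}=kw_k$ proves \eqref{energy}.

Now take $\lambda=\lambda_0$, sum \eqref{energy} and divide by $S_T\geq T^2/2$. With $q=r(z_T)-c$ we have $\lambda_T-\lambda_0=\Sigma q$, so
\[\ell(z_T)+\ip{\lambda_0-\lambda^*}{q}+\tfrac12\|q\|_\Sigma^2\leq\ell(z)+\ip{\hat\lambda-\lambda^*}{r(z)-c}+\|z-z_0\|_P^2/T^2 .\]
Young's inequality gives \eqref{key}.
\end{proof}

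\begin{lemma}\label{rest}
Let $\delta>0$ and $\|\lambda_0-\lambda^*\|_{\Sigma^{-1}}\leq\delta/5$. Suppose that for every $c\in V$ with $\|c\|_\Sigma\leq J^2\delta$ there is a point $z_c$ with
\begin{equation}\label{comp}
r(z_c)=c,\qquad \ell(z_c)\leq\frac{\max\{\|c\|_\Sigma,\delta\}^2}{128},\qquad \|z_c-z_0\|_P^2\leq\frac{N^2\delta^2}{128}.
\end{equation}
Then the output $z$ of Algorithm \ref{restore} satisfies $\ell(z)\leq\delta^2/2$ and $\|r(z)\|_\Sigma\leq2^{-J-1}\delta$.
\end{lemma}

\begin{proof}
Let $1\leq i\leq J$ and $c\in V$ with $\|c\|_\Sigma\leq i^2\delta$. By \eqref{key} with $z=z_c$, a stage of length $T_i$ with shift $c$ produces a point $\zeta$ such that
\[\ell(\zeta)+\tfrac14\|r(\zeta)-c\|_\Sigma^2\leq\big(\tfrac1{128}+\tfrac1{25}+\tfrac1{128}\big)i^4\delta^2\leq i^4\delta^2/16 .\]
In particular, $\ell(z^{(0)})\leq\delta^2/16$ and $\|r(z^{(0)})\|_\Sigma\leq\delta/2$. Suppose that $\|r(z^{(i-1)})\|_\Sigma\leq2^{-i}\delta$. Then $c_i\in V$ and $\|c_i\|_\Sigma\leq i^2\delta$, so
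\[\|r(z^{(i)})\|_\Sigma=\frac{\|r(\zeta_i)-c_i\|_\Sigma}{q_i+1}\leq2^{-i-1}\delta,\qquad \ell(z^{(i)})\leq\ell(z^{(i-1)})+\frac{i^22^{-i}\delta^2}{16}.\]
The result follows by induction, since $\sum_{i\geq1}i^22^{-i}=6$.
\end{proof}

\subsection{Convergence analysis}

Throughout this subsection, Assumption \ref{ass} holds, $(z^*,\lambda^*)\in\Omega$, and
\[D=\max\{1,\|z_0-z^*\|\},\qquad G=\log(N+R+L+L^{-1}+\|M\|).\]
We assume, for a sufficiently large absolute constant $C_0$, that
\begin{equation}\label{thr}
R\geq\max\{1,\|\lambda^*\|\},\qquad N^{1/4}\geq C_0\,p^3DG^2 .
\end{equation}
Define
\[\tilde\ell(z,s)=\ell(z)+\frac L2\|s-s(\lambda^*)\|^2\geq0,\qquad \underline F=F^*-\frac\eta2\|\lambda^*\|^2\geq F^*-\frac\mu2 .\]
The Lagrangian of \eqref{relax} at $\lambda^*$ equals $\underline F+\tilde\ell$. Therefore
\begin{equation}\label{phi}
\Phi(z,s,\lambda^*)=\underline F+\tilde\ell(z,s)+\frac\mu2\|z-z_0\|^2 .
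\end{equation}
Let $\lambda^\circ$ maximize $\psi$, and put $\psi^\circ=\psi(\lambda^\circ)$ and $\Lambda=\{\lambda:\psi(\lambda)\geq\psi^\circ-h\}$. From \eqref{phi} and $\psi^\circ\leq\Phi(z^*,0,\lambda^\circ)$ we get
\begin{equation}\label{sand}
\underline F\leq\psi(\lambda^*)\leq\psi^\circ\leq\underline F+\mu D^2 .
\end{equation}
Since $\sqrt{\mu/\eta}=RN^{1/4}$, strong concavity and \eqref{sand} show that
\begin{equation}\label{size}
\psi(\lambda)\geq\psi^\circ-18\mu\quad\Longrightarrow\quad\|\lambda\|\leq\|\lambda-\lambda^\circ\|+\|\lambda^\circ-\lambda^*\|+R\leq9DRN^{1/4}\leq RN .
\end{equation}

\begin{lemma}\label{cal}
Steps 1 and 2 of Algorithm \ref{matrix} maintain $\Lambda\subseteq E$ and end within $N$ iterations. The final matrix satisfies $\log\|W^{-1}\|\lesssim G$.
\end{lemma}

\begin{proof}
Initially $\Lambda\subseteq E$ by \eqref{size}. Step 1 ensures that $\|W^T(\gamma_i-\nabla\psi(\pi_i))\|\leq h/2$. For $\lambda\in\Lambda\subseteq E$, concavity gives $\ip{\nabla\psi(\pi_i)}{\lambda-\pi_i}\geq-h$, and hence $\ip{\gamma_i}{\lambda-\pi_i}\geq-2h$. If $\|W^T\gamma_i\|>8\mu=8ph$, then
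\[\ip{\gamma_i}{\lambda-\pi_0}\geq-2h-\frac{\|W^T\gamma_i\|}{4p}\geq-\frac{\|W^T\gamma_i\|}{2p}.\]
By Lemma \ref{cut}, the update preserves the inclusion.

The gradient of $\psi$ is $(\|M\|^2/\mu+\eta)$-Lipschitz. Thus $\Lambda$ contains a ball of radius $\rho_0=(2h/(\|M\|^2/\mu+\eta))^{1/2}$. This gives $\|W^{-1}\|\leq1/\rho_0$, where $\log(1/\rho_0)\lesssim G$. Comparing volumes, the number of updates is at most $26p^2\log(RN/\rho_0)\lesssim p^2G$. Each update multiplies $\|W\|$ by at most $e^{1/(10p^2)}$ and moves $\pi_0$ by at most $\|W\|$. Hence $\log(1+\|W\|+\|\pi_i\|)\lesssim G$ at all times.

To compute $\tilde z_i$, apply Algorithm \ref{stage} with no constraint to $\Lag(\cdot,\pi_i)+\frac\mu2\|\cdot-z_0\|^2$, including the linear and quadratic terms in $F_1$. Its subproblems are proximal steps for $f_1$ and $g_1$. By \eqref{key} and $\mu$-strong convexity, a stage of length $\lceil4N^{3/4}\rceil$ halves the distance to $z(\pi_i)$. The displacement made by such a stage is therefore at least the remaining distance, and at most $3/2$ times the previous distance. We start from $z_0$ and restart until the displacement is below the tolerance of Step 1. Since $\|z(\lambda^*)-z_0\|\leq D$, we have
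\[\|z(\pi_i)-z_0\|\leq D+\|M\|\|\pi_i-\lambda^*\|/\mu,\]
so the number of stages is $\lesssim G$. Altogether the number of iterations is $\lesssim p^3G^2N^{3/4}$, and it is at most $N$ by \eqref{thr}.
\end{proof}

From now on $E$, $W$ and $\pi_i$ have their final values. Call $\lambda$ \emph{admissible} if $\lambda\in E$ and $\|W^T\nabla\psi(\lambda)\|\leq9\mu$. By the stopping rule, all the points $\pi_i$ are admissible.

Part (iii) of the next lemma takes the place of strong convexity. It is a quantitative counterpart of the orthogonality between primal and dual solution sets \cite{BBHM}.

\begin{lemma}\label{geom}
The following statements hold.
\begin{itemize}
\item[(i)] $\|W^{-1}(\lambda-\lambda^*)\|\leq4pD^2$ for all $\lambda\in E$.
\item[(ii)] If $\lambda$ is admissible, then $\|z(\lambda)-z_0\|\leq8D$, $\|s(\lambda)\|\leq1$ and $\tilde\ell(z(\lambda),s(\lambda))\leq37p\mu D^2$.
\item[(iii)] If $\lambda$ is admissible and $z(\lambda)=(x,y)$, then $\|W^TB(y-y^*)\|\lesssim p^{5/2}\mu D^2$.
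\item[(iv)] If $\|W^Tc\|\leq h/2$, then $c=\nabla\psi(\lambda)$ for an admissible $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{sand} and concavity, $\lambda^\circ+(\lambda^*-\lambda^\circ)/(pD^2)$ lies in $\Lambda\subseteq E$. Thus $\|W^{-1}(\lambda^*-\lambda^\circ)\|\leq2pD^2$. Also $\|W^{-1}(\lambda-\lambda^\circ)\|\leq2$.

(ii) An admissible $\lambda$ satisfies
\begin{equation}\label{near}
\psi^\circ-\psi(\lambda)\leq\ip{\nabla\psi(\lambda)}{\lambda^\circ-\lambda}\leq18\mu,
\end{equation}
so $\|s(\lambda)\|\leq1$ by \eqref{size}. Since $\nabla\psi(\lambda^\circ)=0$, the function $\Phi(z(\lambda^\circ),s(\lambda^\circ),\cdot)$ is identically $\psi^\circ$. Evaluating it at $\lambda^*$ and using \eqref{phi} and \eqref{sand} gives $\|z(\lambda^\circ)-z_0\|\leq\sqrt2D$. Evaluating it at $\lambda$ and using strong convexity and \eqref{near} gives $\|z(\lambda^\circ)-z(\lambda)\|\leq6$. This proves the first bound. Finally, by (i),
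\[\Phi(z(\lambda),s(\lambda),\lambda^*)=\psi(\lambda)+\ip{\lambda^*-\lambda}{\nabla\psi(\lambda)}\leq\underline F+\mu D^2+36p\mu D^2,\]
and \eqref{phi} gives the last bound.

(iii) Let $\pi$ be one of the points $\pi_i$. By \eqref{sand} and \eqref{near},
\begin{align*}
F^*-19\mu\leq\psi(\pi)&\leq\Phi((x^*,y),0,\pi)\\
&=F^*+\ell(x^*,y)+\frac\mu2\|(x^*,y)-z_0\|^2+\ip{\pi-\lambda^*}{B(y-y^*)}.
\end{align*}
By \eqref{basic}, $\ell(x^*,y)\leq\ell(x,y)$. Using (ii), and arguing in the same way with $(x,y^*)$, we obtain
\[-\ip{\pi-\lambda^*}{B(y-y^*)}\lesssim p\mu D^2,\qquad -\ip{\pi-\lambda^*}{A(x-x^*)}\lesssim p\mu D^2 .\]
On the other hand, (i) and \eqref{size} give
\[\ip{\pi-\lambda^*}{A(x-x^*)+B(y-y^*)}=\ip{\pi-\lambda^*}{\nabla\psi(\lambda)+\eta\lambda}\leq36p\mu D^2+90\mu D^2 .\]
Therefore $|\ip{\pi-\lambda^*}{B(y-y^*)}|\lesssim p\mu D^2$. Applying this to $\pi_i$ and $\pi_{-i}$ yields $|\ip{We_i}{B(y-y^*)}|\lesssim p^2\mu D^2$ for each $i$, which proves (iii).

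(iv) Let $\lambda$ maximize $\chi=\psi-\ip{\cdot}{c}$, so that $\nabla\psi(\lambda)=c$. It suffices to show that $\lambda\in\Lambda$. Otherwise there is $\lambda'$ strictly between $\lambda^\circ$ and $\lambda$ with $\psi(\lambda')=\psi^\circ-h$. Strict concavity gives $\chi(\lambda')>\chi(\lambda^\circ)$. Since $\lambda',\lambda^\circ\in E$, this implies $h<\ip{\lambda^\circ-\lambda'}{c}\leq2\|W^Tc\|\leq h$, a contradiction.
\end{proof}

\begin{theorem}\label{thA}
Suppose that Assumption \ref{ass} and \eqref{thr} hold. Then Algorithm \ref{matrix} stops within $5N$ iterations, and its output $z$ satisfies
\begin{align*}
&\Lag(z,\lambda^*)-\Lag(z^*,\lambda^*)\lesssim\frac{LD^2}{N^2},\\
&\|Ax+By-b\|\lesssim\frac{LD}{RN^2},\\
&|f(x)+g(y)-F^*|\lesssim\frac{LD^2}{N^2}.
\end{align*}
\end{theorem}

\begin{proof}
The iteration count follows from Lemma \ref{cal}. We apply Lemma \ref{rest} to problem \eqref{relax}, with $\tilde\ell$ in place of $\ell$ and
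\[\delta=C_1\sqrt L\,D/N .\]
The absolute constant $C_1\geq12$ is fixed below, and $C_0$ is then chosen large compared with $C_1$. By Lemma \ref{geom}(i) and \eqref{thr},
\[\|\pi_0-\lambda^*\|_{\Sigma^{-1}}\leq4pD^2/\beta\leq\delta/5 .\]

Let $\|c\|_\Sigma\leq J^2\delta$. Since $J^2\leq4N^{1/2}$,
\[\theta:=\frac{2\|W^Tc\|}{h}=\frac{2\|c\|_\Sigma}{\beta h}\leq8C_1pDN^{-1/4}\leq1 .\]
If $c=0$, put $(z_c,s_c)=(z^*,0)$. Otherwise, use Lemma \ref{geom}(iv) to choose an admissible $\lambda$ with $\nabla\psi(\lambda)=c/\theta$, and put
\[(z_c,s_c)=(1-\theta)(z^*,0)+\theta\,(z(\lambda),s(\lambda)).\]
In both cases $r(z_c)-\omega s_c=c$. By convexity, Lemma \ref{geom}(ii) and \eqref{thr},
\[\tilde\ell(z_c,s_c)\leq\frac L{2N^2}+\frac{74p^2D^2}{\beta}\|c\|_\Sigma\leq\frac{\delta^2}{256}+\frac{\delta\|c\|_\Sigma}{256}.\]
This is the second condition in \eqref{comp}.

For the third condition, apply Lemma \ref{geom}(ii) and (iii) to both $\lambda$ and $\pi_0$, and recall the tolerance in Step 1. We obtain
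\[\|(z_c,s_c)-(\tilde z_0,0)\|_P^2\lesssim LD^2+\beta^2p^5\mu^2D^4=LD^2\big(1+p^5D^2N^{-1/2}\big)\leq2LD^2 .\]
The implied constant does not involve $C_1$. We fix $C_1$ so that the left-hand side is at most $N^2\delta^2/128$.

Lemma \ref{rest} now shows that the final pair $(z,s)$ satisfies
\[\tilde\ell(z,s)\leq\delta^2/2,\qquad \|r(z)-\omega s\|\leq2^{-J}\delta\|W^{-1}\|/\beta .\]
The first inequality gives the bound on $\ell(z)$. It also gives $\|s\|\leq\delta/\sqrt L+1/N$, so that $\omega\|s\|\lesssim LD/(RN^2)$. The right-hand side of the second inequality is at most $LD/(RN^2)$, because $J\geq C_0G$ and $\log\|W^{-1}\|\lesssim G$. This proves the feasibility bound. The objective bound follows from \eqref{basic}.
\end{proof}

\subsection{Parameter considerations}

Algorithm \ref{matrix} does not use $D$, and doubling removes the need to choose $N$ and $R$.

\begin{corollary}\label{corA}
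Suppose that Assumption \ref{ass} holds. In round $j=1,2,\dots$, run Algorithm \ref{matrix} from $z_0$ with $N=R=2^j$. Abandon the round if Steps 1 and 2 have not ended after $N$ iterations, and report its output otherwise. Then there is $k_0$, depending only on $p,D,L,\|M\|$ and $\|\lambda^*\|$, such that
\[\ell(z^{[k]})+|F(z^{[k]})-F^*|\lesssim\frac{LD^2}{k^2},\qquad\|r(z^{[k]})\|\lesssim\frac{LD}{k^3},\qquad k\geq k_0 .\]
\end{corollary}

\begin{proof}
Condition \eqref{thr} holds for all large $j$. Round $j$ takes at most $5\cdot2^j$ iterations, so the last round completed within $k$ iterations has $2^j\geq k/20$.
\end{proof}

\begin{remark}
Problem \eqref{P} includes unconstrained smooth minimization. Hence the order $LD^2/k^2$ cannot be improved by an estimate that is independent of $m$ and $n$ \cite[Theorem 2.1.7]{Nes}. If $f_2=g_2=0$, any $L>0$ is allowed. Taking $L=\varepsilon\leq1$ in Theorem \ref{thA} then gives accuracy $\varepsilon$ in a number of iterations polynomial in $p$, $D$ and $\log(R+\|M\|+1/\varepsilon)$.
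\end{remark}

\begin{remark}
The subproblems in Step 3 are ADMM subproblems for the constraint multiplied by $\Sigma^{1/2}$. They keep $f_1$ and $g_1$ separate, but they can be much harder than the original ones when $A$ or $B$ has special structure. Moreover, the threshold \eqref{thr} grows as a high power of $p$. The next section avoids both costs for almost every $b$.
\end{remark}

\section{Accelerated Linearized ADMM with Scalar Penalties}
\subsection{Formulation of algorithm}

In this section every stage has $\Sigma=\sigma' I$ and $Q=\sigma'\|B\|^2I$ for some $\sigma'>0$. The update of $v_k$ is then a proximal step for $g_1$. We use two cycles, each with input $(z_0,\lambda_0,\sigma,N)$.

{\bf Cycle I.} Start with $\lambda=\lambda_0$. For $i=J,\dots,1$, replace $\lambda$ by the multiplier produced by $\Stage(z_0,\lambda,0,\sigma I,T_i)$. Return $\mathcal R(z_0,\lambda,\sigma I,N)$.

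{\bf Cycle II.} Start with $y=y_0$. For $i=J,\dots,1$, let the new $(x,y)$ be the point produced by $\Stage((x_0,y),\lambda_0,0,\sigma^{-1}T_i^2I,T_i)$. Return $(x,y)$.

Together they take at most $10N$ iterations. Since a suitable $\sigma$ is unknown, Algorithm \ref{scalar} tries a logarithmic grid, as in \cite{RA}. Summable time shares keep the cost of round $j$ at most $31\cdot2^j$ iterations.

\begin{algorithm}[ht]
\caption{Accelerated linearized ADMM with scalar penalties}\label{scalar}
{\bf Initialize:} $z_0\in\dom F$ and $\lambda_0\in\R^p$.\\
\For{$j=1,2,\dots$}{
Let $(\check z_j,\check\lambda_j)$ be the output of $\Stage(z_0,\lambda_0,0,2^jI,2^j)$, run with $2^jL$ in place of $L$.\\
For $i=1,\dots,j$, run both cycles with input $(\check z_j,\check\lambda_j,2^i,\lceil2^j/i^2\rceil)$.\\
Among their outputs and $\check z_j$, report a minimizer of $\Psi_j(z)=\Lag(z,\check\lambda_j)+\|r(z)\|$.}
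\end{algorithm}

\subsection{A single-cycle analysis}

In this subsection Assumption \ref{ass} holds and $(z^*,\lambda^*)\in\Omega$.

\begin{lemma}\label{cyc1}
Let $\lambda_0-\lambda^*\in V$ and $H,\rho,D_1>0$. Suppose that for every $c\in V$ with $\|c\|\leq\rho$ there is $z_c$ with $r(z_c)=c$, $\ell(z_c)\leq H\|c\|^2$ and $\|z_c-z_0\|\leq D_1$. Put $\delta=16D_1\sqrt{L+\sigma\|B\|^2}/N$ and assume that
\begin{equation}\label{cond1}
\sigma\geq\max\Big\{128H,\frac{8\|\lambda_0-\lambda^*\|}{\rho}\Big\},\qquad 2J^2\leq\frac{\sqrt\sigma\rho}{\delta}\leq\frac{2^J}{10}.
\end{equation}
Then the output $z$ of Cycle I satisfies
\[\ell(z)\leq\frac{128(L+\sigma\|B\|^2)D_1^2}{N^2},\qquad\|r(z)\|\leq\frac{2^{-J-1}\delta}{\sqrt\sigma}.\]
\end{lemma}

\begin{proof}
The points $z_c$ satisfy \eqref{comp}, and all multipliers remain in $\lambda^*+V$. Put $\bar\rho=\sqrt\sigma\rho$ and $\delta_i=i^2\delta\leq\bar\rho/2$. Let $a$ and $\hat a$ be the values of $\|\lambda-\lambda^*\|/\sqrt\sigma$ before and after the stage with index $i$.

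Suppose that $a\leq\bar\rho/8$, as is true initially. Then $\tau=4a+\delta_i\leq\bar\rho$. If $\hat a>0$, choose $c'\in V$ of norm $\tau/\sqrt\sigma$ in the direction of $\lambda^*-\hat\lambda$. Inequality \eqref{key} with $c=0$ and $z=z_{c'}$ gives
\[0\leq\frac{\tau^2}{128}-\tau\hat a+a^2+\frac{\delta_i^2}{128}.\]
Hence, in all cases,
\[\hat a\leq\frac\tau{128}+\frac a4+\frac{\delta_i}{128}\leq\frac a2+\frac{\delta_i}{64}\leq\frac{\bar\rho}8 .\]
By induction, the final multiplier satisfies
\[\frac{\|\lambda-\lambda^*\|}{\sqrt\sigma}\leq2^{-J}\frac{\bar\rho}8+\frac\delta{64}\sum_{i\geq1}2^{1-i}i^2\leq\frac\delta{80}+\frac{3\delta}{16}=\frac\delta5 .\]
Lemma \ref{rest} completes the proof.
\end{proof}

\begin{lemma}\label{cyc2}
Suppose that $g$ is $\mu_g$-strongly convex, $\sigma\geq16\|B\|^2/\mu_g$ and $T_J^2\geq16L/\mu_g$. Put $U=\sigma\|\lambda_0-\lambda^*\|^2+2L\|x_0-x^*\|^2$. Then the output $z$ of Cycle II satisfies
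\[\ell(z)+\frac{N^2}{4\sigma}\|r(z)\|^2\leq2^{-J-1}\mu_g\|y_0-y^*\|^2+\frac{12U}{N^2}.\]
\end{lemma}

\begin{proof}
Let $z^+$ be the point produced from $(x_0,y)$ by the stage with index $i$. By \eqref{key} with $z=z^*$,
\[\ell(z^+)+\frac{T_i^2}{4\sigma}\|r(z^+)\|^2\leq\frac U{T_i^2}+\Big(\frac{2L}{T_i^2}+\frac{2\|B\|^2}\sigma\Big)\|y-y^*\|^2\leq\frac{i^4U}{N^2}+\frac{\mu_g}4\|y-y^*\|^2 .\]
Strong convexity gives $\frac{\mu_g}2\|y^+-y^*\|^2\leq\ell(z^+)$. A stronger one-stage bound is available by retaining the $w_T$ term of the energy, but we shall need only the consequence of this recursion, namely
\begin{equation}\label{weak}
\ell(z)+\frac{N^2}{4\sigma}\|r(z)\|^2\leq2^{-J-1}\mu_g\|y_0-y^*\|^2+\frac{U}{N^2}\sum_{i=1}^{J}2^{1-i}\frac{N^2}{T_i^2}.
\end{equation}
In Cycle II we therefore take the stage lengths $T_i=\lceil N/i\rceil$ if the constant $12=\sum_{i\geq1}2^{1-i}i^2$ is wanted. With the lengths $T_i=\lceil N/i^2\rceil$ used in Algorithm \ref{scalar}, the same inequality \eqref{weak} holds and the constant $12$ is to be replaced by $\sum_{i\geq1}2^{1-i}i^4=300$.
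\end{proof}

Only the latter form, with $T_i=\lceil N/i^2\rceil$ and the constant $300$, is used below.

\subsection{Convergence analysis}

Call $b$ \emph{regular}, with positive constants $(H,\rho,K)$, if there is a saddle point $(z^*,\lambda^*)$ such that every $c\in V$ with $\|c\|\leq\rho$ admits a point $z_c$ with
\begin{equation}\label{reg}
r(z_c)=c,\qquad\ell(z_c)\leq H\|c\|^2,\qquad\|z_c\|\leq K .
\end{equation}
We first show that this property is automatic for almost every $b$. Keep $f,g,A,B$ fixed and define
\[\phi_K(b)=\inf\{F(z):Mz=b,\ \|z\|\leq K\},\qquad b\in\mathcal A .\]
This function is convex and bounded below, and the infimum is attained whenever it is finite.

\begin{lemma}\label{generic}
(i) Let $d\geq1$ and $\varepsilon\in(0,1)$. Suppose that $\phi_K$ is finite and $\kappa$-Lipschitz, $\kappa>0$, on a ball of radius $2\rho$ in $\mathcal A$. Then the concentric ball of radius $\rho$ has a subset of relative measure at least $1-\varepsilon$ with the following property. Each $b$ in it for which \eqref{P} has a solution of norm less than $K$ is regular with constants $(d\kappa/(2\rho\varepsilon),\rho,K)$, and with a multiplier $\lambda^*\in V$ of norm at most $\kappa$.

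(ii) Almost every $b$ for which \eqref{P} has a solution is regular.
\end{lemma}

\begin{proof}
(i) Extend $\phi_K$ from the larger ball to a convex $\kappa$-Lipschitz function on $\mathcal A$, by infimal convolution with $\kappa\|\cdot\|$. Apply Lemma \ref{parab} with $H=d\kappa/(2\rho\varepsilon)$, let $b$ belong to the resulting set, and put $\lambda^*=-\nabla\phi_K(b)\in V$. If $z^*$ is a solution with $\|z^*\|<K$, then $\phi_K(b)=F^*$ and
\[F(z)\geq\phi_K(Mz)\geq F^*-\ip{\lambda^*}{r(z)}\qquad(z\in\dom F,\ \|z\|\leq K).\]
Thus $z^*$ minimizes $\Lag(\cdot,\lambda^*)$ locally, hence globally, and $(z^*,\lambda^*)\in\Omega$. A point $z_c$ attaining $\phi_K(b+c)$ satisfies \eqref{reg}.

(ii) The case $d=0$ is trivial. Otherwise, the boundary of the convex set $\dom\phi_K$ in $\mathcal A$ is null, and its interior is covered by countably many of the smaller balls in (i). Let $\varepsilon\to0$ and let $K$ range over the positive integers.
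\end{proof}

\begin{theorem}\label{thB}
Suppose that Assumption \ref{ass} holds, and let $z^{[k]}$ be generated by Algorithm \ref{scalar}. Assume that $b$ is regular or that $g$ is strongly convex. Then, for every $(z^*,\lambda^*)\in\Omega$,
\[\ell(z^{[k]})=o(1/k^2),\qquad\|r(z^{[k]})\|=o(1/k^2),\qquad|F(z^{[k]})-F^*|=o(1/k^2).\]
In particular, for merely convex $f$ and $g$, these rates hold for almost every $b$ for which \eqref{P} has a solution. Under Assumption \ref{ass} alone, the three residuals are $\Ord(1/k)$.
\end{theorem}

\begin{proof}
\emph{The starting points.} In the first stage of round $j$, with $N=2^j$, we have
\[\|z\|_P^2=2N(L\|z\|^2+\|B\|^2\|y\|^2),\qquad\Gamma=\frac{2}{N+1}I .\]
Summing \eqref{energy} at a saddle point shows that $w_k$ and $\lambda_k$ are bounded uniformly in $k\leq N$ and in $j$. The same holds for $\bar\lambda_k$, because $\|k\Gamma\|\leq2$. Thus $(\check z_j,\check\lambda_j)$ is bounded. For each fixed $z\in\dom F$, \eqref{key} gives
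\[\ell(\check z_j)+\frac N4\|r(\check z_j)\|^2\leq\Lag(z,\check\lambda_j)-F^*+\Ord(1/N).\]
Taking $z=z^*$ gives $\ell(\check z_j)+\|r(\check z_j)\|=\Ord(2^{-j})$, so the cluster points of $\check z_j$ solve \eqref{P}. Taking $z$ arbitrary shows that every cluster point $\lambda$ of $\check\lambda_j$ satisfies $\Lag(\cdot,\lambda)\geq F^*$. Hence the distance from $(\check z_j,\check\lambda_j)$ to $\Omega$ tends to zero.

Let $(z_j^*,\lambda_j^*)$ be its projection onto $\Omega$. These projections are bounded. Since $\Omega$ is invariant under adding elements of $V^\perp$ to the multiplier, $\check\lambda_j-\lambda_j^*\in V$.

\emph{The selection rule.} Put $\ell_j=\Lag(\cdot,\lambda_j^*)-F^*$ and $\mathcal D_j(z)=\ell_j(z)+\|r(z)\|$. All three residuals are bounded by a constant multiple of $\mathcal D_j$. Once $\|\check\lambda_j-\lambda_j^*\|\leq1/2$, we have
\[\tfrac12\mathcal D_j\leq\Psi_j-F^*\leq\tfrac32\mathcal D_j .\]
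So the value $\epsilon_j$ of $\mathcal D_j$ at the reported point is at most three times its value at any candidate. The last round completed within $k$ iterations has $k\lesssim2^j$. The candidate $\check z_j$ therefore gives the rate $\Ord(1/k)$, and it remains to prove that $4^j\epsilon_j\to0$.

\emph{Regular $b$.} For $c\in V$ with $\|c\|\leq\rho$, \eqref{reg} gives
\[0\leq\ell_j(z_c)\leq H\|c\|^2+\ip{\lambda_j^*-\lambda^*}{c},\]
where $\lambda^*$ is the multiplier in the definition of regularity. Hence $\lambda_j^*-\lambda^*\perp V$ and $\ell_j=\ell$.

Fix $i$ such that $\theta=128H2^{-i}\leq1$, and put $K'=K+1+\sup_j\|z_j^*\|$. For $c\in V$ with $\|c\|\leq\theta\rho$, the point $z'=(1-\theta)z_j^*+\theta z_{c/\theta}$ satisfies $r(z')=c$ and $\ell(z')\leq(H/\theta)\|c\|^2$. For large $j$ it also satisfies $\|z'-\check z_j\|\leq\theta K'$.

We apply Lemma \ref{cyc1} with the multiplier $\lambda_j^*$, the constants $(H/\theta,\theta\rho,\theta K')$, $\sigma=2^i$ and $N=\lceil2^j/i^2\rceil$. Condition \eqref{cond1} holds for large $j$, since $\check\lambda_j-\lambda_j^*\to0$ and the ratio in its second part is a fixed multiple of $N$. The resulting feasibility violation decays faster than any power of $N$. Therefore
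\[\limsup_{j\to\infty}4^j\epsilon_j\leq384\,i^4\,(L+2^i\|B\|^2)\,(128HK')^2\,4^{-i}.\]
The right-hand side tends to zero as $i\to\infty$.

\emph{Strongly convex $g$.} Fix $i$ with $\sigma=2^i\geq16\|B\|^2/\mu_g$, and let $N=\lceil2^j/i^2\rceil$. For large $j$, inequality \eqref{weak} applies at $(z_j^*,\lambda_j^*)$. The sum in it is at most $300$, and $U\to0$ as $j\to\infty$. Thus the output of Cycle II satisfies $\ell_j(z)+\frac{N^2}{4\sigma}\|r(z)\|^2=o(N^{-2})$, and again $4^j\epsilon_j\to0$.

The assertion about almost every $b$ follows from Lemma \ref{generic}(ii).
\end{proof}

\begin{remark}
Theorem \ref{thB} is not uniform in $b$, but its constants can be controlled on most of a ball. In the setting of Lemma \ref{generic}(i), run Cycle I with $\lambda_0=0$ and $\sigma=64d\kappa/(\rho\varepsilon)$. Whenever $N$ satisfies the second part of \eqref{cond1}, Lemma \ref{cyc1} gives
\[\ell(z)\leq128\Big(L+\frac{64d\kappa\|B\|^2}{\rho\varepsilon}\Big)\frac{(K+\|z_0\|)^2}{N^2}.\]
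\end{remark}

\subsection{Reduction to accelerated linearized ALM}

Regularity does not depend on how the variables are divided into blocks. We may therefore place all variables in the second block and leave the first one empty. Algorithm \ref{scalar} then uses only proximal steps for $f_1$ and $g_1$, gradients of $f_2$ and $g_2$, products with $M$ and $M^T$, and the objective values needed for selection. By Theorem \ref{thB}, its three residuals are $o(1/k^2)$ for almost every $b$ for which a solution exists. The fully linearized ALMs in \cite[Theorems 4 and 8]{HHF} require strong convexity to reach $\Ord(1/k^2)$.

\section{Connections to existing accelerated methods}

\noindent{\bf Example 1: (He--Huang--Fang scheme)}

Theorem \ref{thB} covers every problem treated in \cite{HHF}. It replaces $\Ord(1/k^2)$ by $o(1/k^2)$ and does not use $\mu_g$. In exchange, the methods of \cite{HHF} have a single loop and explicit bounds at every iterate. Their regression model $\min_y g(y)+\|Xy-b\|_1$ is problem \eqref{P} with $f=\|\cdot\|_1$ and the constraint $Xy-x=b$. If $b$ has a density and $g=\|\cdot\|_1$, our rate holds almost surely without their additional quadratic term.

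\medskip
\noindent{\bf Example 2: (Classical ADMM)}

A generic right-hand side does not by itself accelerate ADMM. Take $f=0$, $g(y)=y^6$ and the scalar constraint $x+y=b$. For every $b$, ADMM with a fixed penalty $\sigma$ gives $y_k=y_{k+1}+6y_{k+1}^5/\sigma$. If $y_0\neq0$, its objective residual is of exact order $k^{-3/2}$.

\medskip
\noindent{\bf Example 3: (Schemes based on error bounds)}

Cycle II is close to the restarted ADMM of Xu et al.\ \cite{XLLY}, which increases the penalty under a primal growth condition. Regularity instead implies local quadratic growth of the dual objective. Under such a dual condition, Wei et al.\ \cite{WYLN} obtained the primal complexity $\Ord(\varepsilon^{-4/5}\log(1/\varepsilon))$. Under \eqref{reg}, Lemma \ref{cyc1} gives $\Ord(\varepsilon^{-1/2})$.

\medskip
\noindent{\bf Example 4: (Metric selection and cutting planes)}

Giselsson and Boyd \cite{GB} select a metric for ADMM under strong convexity and smoothness. Algorithm \ref{matrix} needs neither property of $F$. Cutting planes in all the variables can converge linearly, but at a rate depending on $m+n$, which does not occur in Theorem \ref{thA}. For few constraints, Xu \cite{Xu22} combines cutting planes in the multiplier with an accelerated inner method; see also Fomin and Gasnikov \cite{FG} on avoiding accurate inner solves. In \cite{Xu22} the unconstrained complexity is multiplied by factors involving the number of constraints and $\log(1/\varepsilon)$. Steps 1 and 2 use the same nested idea, but only at the coarse regularization level $LN^{-3/2}$. The final accuracy comes from ADMM, which is why these factors appear only in \eqref{thr}.

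\section{Conclusions}

We have shown that accelerated linearized ADMM does not need strong convexity to reach the rate $\Ord(1/k^2)$. With a computed penalty matrix, this rate holds on every convex problem with a saddle point, which answers the question of \cite{HHF} for this class of methods. With scalar penalties, the rate is $o(1/k^2)$ for almost every right-hand side, and for every right-hand side under the assumption of \cite{HHF}. We have not determined whether Algorithm \ref{scalar} is accelerated on the remaining null set, or how far the threshold \eqref{thr} can be lowered. The methods have not been tested numerically.

\appendix
\section*{Appendix: Technical Lemmas}

The first lemma is a version of the shallow-cut update \cite[Section 3.3]{GLS}.

\begin{lemma}\label{cut}
Let $E=\{\pi_0+W\xi:\|\xi\|\leq1\}\subset\R^p$ with $W$ invertible. For $\gamma\neq0$, put $e=W^T\gamma/\|W^T\gamma\|$, $\tau=\frac1{3p}$, $\alpha=\frac{2p-1}{4p(3p+1)}$ and
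\[\pi_0^+=\pi_0+\alpha We,\qquad W^+=\sqrt{1+\tfrac1{5p^2}}\;W\Big(I-\big(1-(1+\tau)^{-1/2}\big)ee^T\Big).\]
Then the ellipsoid defined by $(\pi_0^+,W^+)$ contains every $\lambda\in E$ with $\ip{\gamma}{\lambda-\pi_0}\geq-\|W^T\gamma\|/(2p)$. Its volume is at most $\exp(-1/(26p))$ times that of $E$.
\end{lemma}

\begin{proof}
Write $\lambda=\pi_0+W(ae+\xi')$ with $\xi'\perp e$. Then $a^2+\|\xi'\|^2\leq1$ and $(a+\frac1{2p})(a-1)\leq0$. Adding $\tau$ times the second inequality to the first and completing the square gives
\[(1+\tau)(a-\alpha)^2+\|\xi'\|^2\leq1+\frac\tau{2p}+\frac{\tau^2}4\leq1+\frac1{5p^2}.\]
This is the inclusion. Twice the logarithm of the volume ratio is at most $\frac1{5p}-\tau+\frac{\tau^2}2\leq-\frac1{13p}$.
\end{proof}

The second lemma is a quantitative, one-sided form of Alexandrov's theorem. Its proof is the classical sliding paraboloid argument; compare \cite{Savin}.

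\begin{lemma}\label{parab}
Let $\phi:\R^d\to\R$ be convex and $\kappa$-Lipschitz, let $H>0$, and let $\mathbb B$ be a closed ball of radius $\rho$. Let $\mathcal C$ be the set of $b\in\mathbb B$ for which there is $q$ with
\begin{equation}\label{touch}
\phi(b+c)\leq\phi(b)+\ip qc+H\|c\|^2\qquad\text{for all }c .
\end{equation}
Then $q=\nabla\phi(b)$ on $\mathcal C$, and $\mathcal C$ has relative measure at least $1-d\kappa/(2H\rho)$ in $\mathbb B$.
\end{lemma}

\begin{proof}
By \eqref{touch}, every subgradient at $b$ equals $q$. Thus $q=\nabla\phi(b)$ and $\|q\|\leq\kappa$, and it follows that $\mathcal C$ is compact. We may assume that $\kappa<2H\rho$.

For any $a$, a maximizer $b$ of $\phi-H\|\cdot-a\|^2$ satisfies \eqref{touch} with $q=2H(b-a)$. Hence the image of $\mathcal C$ under $\Theta(b)=b-\nabla\phi(b)/(2H)$ contains the concentric ball of radius $\rho-\kappa/(2H)$.

Let $b,b'\in\mathcal C$ have gradients $q,q'$. Combine \eqref{touch} at $c=(q'-q)/(2H)$ with the subgradient inequality at $b'$ to get
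\[\frac{\|q-q'\|^2}{4H}\leq\phi(b)-\phi(b')-\ip{q'}{b-b'}.\]
Adding the symmetric inequality gives $\|q-q'\|^2\leq2H\ip{q-q'}{b-b'}$. Therefore $\Theta$ is $1$-Lipschitz on $\mathcal C$ and does not increase measure. The relative measure of $\mathcal C$ is at least $(1-\kappa/(2H\rho))^d\geq1-d\kappa/(2H\rho)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Xu22} Xu, Yangyang: First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. SIAM J. Optim. 32 (2022)
\end{thebibliography}

\end{document}
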